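\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CT}{\mathrm{CT}_{\boldsymbol{n},\boldsymbol{\nu}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Value-at-Risk Is Subadditive at Every Level above One Half\\ for Convolution-$t$ Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
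\maketitle

\begin{abstract}
We prove that Value-at-Risk is subadditive, at every confidence level $\alpha\geq1/2$ and in every dimension, for all linear portfolios of convolution-$t$ distributed losses whose degrees of freedom are at least one. Both restrictions are sharp. Earlier results that hold at all these levels rely on ellipticity, stability, or a convexity property of the density, and convolution-$t$ distributions generally have none of these. The proof writes the Hessian of Value-at-Risk as a sum of squares, by moving the Fourier inversion integral to a suitable path in the complex plane. It also covers multi-step forecasts from vector autoregressions with Student innovations, and symmetric tempered stable vectors with index at least one.
\end{abstract}

\noindent{\small\textit{Keywords:} Value-at-Risk, subadditivity, convolutions of $t$-distributions, chance constraints, halfspace depth.}

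\noindent{\small\textit{JEL Classification:} C46, C58, C61, G11}

\section{Introduction}

Value-at-Risk (VaR) is a standard measure of portfolio risk, and its best-known defect is that it need not be subadditive, see \citet{ADEH}. Where subadditivity fails, merging two positions can raise the capital charge, and minimizing VaR is a non-convex problem. The classical exception is the elliptical family, for which VaR is subadditive at every level $\alpha\geq1/2$, see \citet{EMS}. That family forces all portfolios to have the same distribution up to location and scale, which is often at odds with heavy-tailed data.

This paper shows that the same conclusion holds for the convolution-$t$ distributions of \citet{HT}. These are linear combinations of independent multivariate $t$-vectors, called clusters, each with its own degrees of freedom. They were designed to escape the restrictions of the elliptical family, and Hansen and Tong name risk management and portfolio optimization among their motivations. They compute portfolio distributions by Fourier inversion and approximate VaR by matching moments. This leaves open whether the added flexibility costs the subadditivity that the multivariate $t$-distribution has. We find that it does not, provided that no cluster has tails heavier than the Cauchy distribution.

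We make three contributions. First, we give a complete answer for convolution-$t$ distributions. VaR is subadditive at all levels $\alpha\geq1/2$ if every cluster has at least one degree of freedom, and we determine when the inequality is strict. If one of several clusters has less than one degree of freedom and the loading matrix is invertible, subadditivity fails at every level $\alpha>1/2$. Second, we obtain an exact sum-of-squares formula for the Hessian of VaR. It applies to independent symmetric infinitely divisible variables with L\'evy densities $k(|z|)/z^{2}$, where $k$ is completely monotone. Third, we draw the consequences for portfolio choice, capital allocation, multi-step forecasts, and halfspace depth.

Two arguments have previously given subadditivity at all levels above one half. The first applies when all portfolios are of the same distributional type, as for elliptical and symmetric stable vectors. \citet{Ibragimov} builds on it, and on \citet{Proschan}, to obtain majorization results for convolutions of stable and log-concave distributions. The second argument is geometric. It goes back to the theorem of \citet{MR} on floating bodies, and it covers symmetric log-concave distributions, see \citet{LLS}. \citet{Bobkov} extended it to symmetric $\kappa$-concave measures with $\kappa\geq-1$, and \citet{NSW} survey this literature. All these measures have densities with convex upper level sets. Already for two independent Student variables, neither argument applies in general, as we illustrate in Section \ref{sec:example}.

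For other heavy-tailed distributions, the positive results that we know concern the far tail. \citet{Danielsson} prove subadditivity as $\alpha\to1$ under regular variation with tail index above one, and \citet{CCLTY} treat heterogeneous tails in the same limit. \citet{GLS} express the Hessian of VaR through conditional variances, but the sign of that expression is not apparent. Much recent work concerns the reverse inequality for risks with infinite mean, see \citet{CEW}, \citet{CLW}, and \citet{LM}.

Our proof borrows two ideas. One is the integration by parts behind the variance inequality of \citet{BL}, in the form used by \citet{HS}. The other is to deform a Fourier integral to a path on which the integrand has constant phase, as \citet{Zolotarev} does for stable laws and \citet{Kwasnicki} does for L\'evy processes with completely monotone jumps. The new step is to combine them. We apply the Brascamp--Lieb argument to a complex weight, and we construct a path on which all of its terms lie in the closed upper half-plane.

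Section \ref{sec:main} states the main results. Section \ref{sec:hessian} presents the path and the formula for the Hessian, Section \ref{sec:impl} gives the implications, and Section \ref{sec:summary} concludes. The proofs are collected in the Appendix.

\section{Value-at-Risk of Convolution-$t$ Distributions\label{sec:main}}

Let $X_{1},\ldots,X_{K}$ be independent, with $X_{k}\sim t_{n_{k},\nu_{k}}(0,I)$ a spherical $t$-vector of dimension $n_{k}$. We allow $\nu_{k}\in(0,\infty]$, where $\nu_{k}=\infty$ is the Gaussian case. Following \citet{HT}, we write $Y\sim\CT(\mu,\Xi)$ if
\[
Y=\mu+\sum_{k=1}^{K}\Xi_{k}X_{k},\qquad\mu\in\R^{m},\quad\Xi=(\Xi_{1},\ldots,\Xi_{K})\in\R^{m\times n},\quad n=\sum_{k}n_{k}.
\]
The dimension $m$ need not equal $n$. We interpret $Y$ as a vector of losses. The Value-at-Risk of a portfolio $w\in\R^{m}$, which may contain short positions, is
\[
\VaR_{\alpha}(w)=\inf\{x:\Pr(w^{\top}Y\leq x)\geq\alpha\}.
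\]
It is positively homogeneous in $w$, so subadditivity is the same as convexity.

Let $T_{1},\ldots,T_{K}$ be independent univariate Student variables with $\nu_{1},\ldots,\nu_{K}$ degrees of freedom, and let $q_{\alpha}(\omega)$ be the $\alpha$-quantile of $\sum_{k}\omega_{k}T_{k}$. Since the clusters are spherical,
\begin{equation}
\VaR_{\alpha}(w)=w^{\top}\mu+q_{\alpha}(\omega(w)),\qquad\omega_{k}(w)=\|\Xi_{k}^{\top}w\|.\label{eq:reduce}
\end{equation}
We call $\omega_{k}(w)$ the exposure of the portfolio to cluster $k$.

\subsection{Subadditivity}

\begin{thm}[Subadditivity]\label{thm:main}
Let $Y\sim\CT(\mu,\Xi)$.

(i) If $\min_{k}\nu_{k}\geq1$, then for every $\alpha\in[\frac{1}{2},1)$ and all $w,\tilde{w}\in\R^{m}$,
\begin{equation}
\VaR_{\alpha}(w+\tilde{w})\leq\VaR_{\alpha}(w)+\VaR_{\alpha}(\tilde{w}).\label{eq:subadd}
\end{equation}

(ii) Suppose in addition that at most one $\nu_{k}$ equals one, that $\mathrm{rank}\,\Xi=m$, and that $\alpha>\frac{1}{2}$. Then (\ref{eq:subadd}) is strict unless one of $w,\tilde{w}$ is a nonnegative multiple of the other.

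(iii) If $\min_{k}\nu_{k}<1$, $K\geq2$, and $\Xi$ is invertible, then for every $\alpha\in(\frac{1}{2},1)$ there are $w,\tilde{w}$ that violate (\ref{eq:subadd}).
\end{thm}

The range of levels cannot be enlarged. By symmetry, $\VaR_{1-\alpha}(w)=2w^{\top}\mu-\VaR_{\alpha}(w)$, so the inequality is reversed below one half. The condition in (ii) is also needed, since the scales of two independent Cauchy variables add. The degrees of freedom estimated by \citet{HT} lie between four and ten, so (i) and (ii) apply to all of their fitted models.

When no cluster has a finite mean, the function $q_{\alpha}$ has the opposite shape. This direction is elementary.

\begin{prop}\label{prop:concave}
If $\max_{k}\nu_{k}\leq1$, then $q_{\alpha}$ is concave on $[0,\infty)^{K}$ for every $\alpha\in(\frac{1}{2},1)$.
\end{prop}

\subsubsection{Example. Two Student Variables with Three Degrees of Freedom\label{sec:example}}

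Let $\nu_{1}=\nu_{2}=3$, and take $\omega_{1},\omega_{2}\geq0$ with $\omega_{1}+\omega_{2}=1$. The characteristic function of $t_{3}$ is $(1+\sqrt{3}|s|)e^{-\sqrt{3}|s|}$, and inversion gives
\[
\Pr(\omega_{1}T_{1}+\omega_{2}T_{2}>\sqrt{3}z)=\frac{1}{2}-\frac{1}{\pi}\left[\arctan z+\frac{z}{1+z^{2}}+\frac{2\omega_{1}\omega_{2}z}{(1+z^{2})^{2}}\right].
\]
As $\alpha\downarrow\frac{1}{2}$, the quantile becomes proportional to $1/(1+\omega_{1}\omega_{2})$. As $\alpha\uparrow1$, it becomes proportional to $(\omega_{1}^{3}+\omega_{2}^{3})^{1/3}$. So the shape of $q_{\alpha}$ changes with the level, which cannot happen for elliptical or symmetric stable vectors.

The geometric argument is not available either. The density of $(T_{1},T_{2})$ is of order $r^{-4}$ at the points $(r,0)$ and $(0,r)$, but of order $r^{-8}$ at their midpoint. Its upper level sets are therefore not all convex, and by \citet{Borell} the distribution is not $\kappa$-concave for any $\kappa$.

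\subsection{A Class of Infinitely Divisible Distributions}

The proof uses only one property of Student's distribution.

\begin{defn}
A symmetric random variable $T$ belongs to $\cC$ if $\E e^{isT}=e^{-\psi(s)}$ for $s\geq0$, where $\psi(0)=0$ and
\begin{equation}
\psi'(s)=c+\sigma^{2}s+\int_{(0,\infty)}\arctan(s/u)\,\tau(\dd u),\qquad s>0,\label{eq:class}
\end{equation}
for constants $c,\sigma\geq0$ and a measure $\tau$ with $\int(1+u)^{-1}\tau(\dd u)<\infty$. We call $\psi$ the exponent of $T$.
\end{defn}

The class is closed under scaling and independent sums. A nondegenerate member is Cauchy exactly when $\sigma=0$ and $\tau=0$. For $u\geq0$, define
\begin{equation}
\chi_{u}(s)=\int_{0}^{\infty}(1-\cos sz)e^{-uz}z^{-2}\,\dd z.\label{eq:chi}
\end{equation}
For $s>0$, its derivative is $\arctan(s/u)$, read as $\pi/2$ when $u=0$. Hence, by Bernstein's theorem, $\cC$ consists of the symmetric infinitely divisible laws with L\'evy density $k(|z|)/z^{2}$, where $k$ is completely monotone. This includes the symmetric stable laws with index in $[1,2]$.

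\begin{prop}\label{prop:student}
Student's distribution belongs to $\cC$ for every $\nu\in[1,\infty]$.
\end{prop}

We continue to write $q_{\alpha}(\omega)$ for the $\alpha$-quantile of $\sum_{k}\omega_{k}T_{k}$.

\begin{thm}[Quantiles are norms]\label{thm:norm}
Let $T_{1},\ldots,T_{K}$ be independent nondegenerate members of $\cC$, and let $\alpha\in(\frac{1}{2},1)$. Then $q_{\alpha}$ is a norm on $\R^{K}$, and it is strictly increasing in each $|\omega_{k}|$. It is twice continuously differentiable on $(0,\infty)^{K}$. If at most one $T_{k}$ is Cauchy, then
\[
v^{\top}\nabla^{2}q_{\alpha}(\omega)\,v>0\qquad\text{for all }\omega\in(0,\infty)^{K}\text{ and all }v\notin\R\omega.
\]
\end{thm}

\section{The Hessian of the Tail Probability\label{sec:hessian}}

Throughout this section, $T_{1},\ldots,T_{K}$ are independent nondegenerate members of $\cC$, not all Cauchy, with exponents $\psi_{1},\ldots,\psi_{K}$. Each exponent extends analytically to $\re s>0$. Fix $x>0$ and $\omega\in(0,\infty)^{K}$, and set
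\[
\psi(s)=\sum_{k}\psi_{k}(\omega_{k}s),\qquad\Psi(s)=\psi(s)-ixs,\qquad\rho(s)=se^{-\Psi(s)}.
\]
The Gil-Pelaez inversion formula gives the tail probability
\begin{equation}
G(x,\omega)=\Pr\Bigl(\sum_{k}\omega_{k}T_{k}>x\Bigr)=\frac{1}{2}-\frac{1}{\pi}\int_{0}^{\infty}\im\bigl[e^{-\Psi(s)}\bigr]\frac{\dd s}{s}.\label{eq:GP}
\end{equation}
For a direction $V=(v_{0},v)\in\R\times\R^{K}$ in $(x,\omega)$, define
\[
\gamma_{k}=\frac{v_{k}}{\omega_{k}},\qquad g_{k}(s)=\omega_{k}^{2}\psi_{k}''(\omega_{k}s),\qquad h(s)=\sum_{k}v_{k}\psi_{k}'(\omega_{k}s)-iv_{0}.
\]
Thus $\Psi''=\sum_{k}g_{k}$ and $h'=\sum_{k}\gamma_{k}g_{k}$. Differentiating (\ref{eq:GP}), which is justified in the Appendix, we find
\begin{equation}
\pi\,V^{\top}\nabla G=\im\int_{0}^{\infty}he^{-\Psi}\dd s,\qquad\pi\,V^{\top}\nabla^{2}G\,V=\im\int_{0}^{\infty}\rho\Bigl[\sum_{k}\gamma_{k}^{2}g_{k}-h^{2}\Bigr]\dd s.\label{eq:derivs}
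\end{equation}
With a positive weight $\rho$, a real and centered $h$, and no imaginary part taken, the last integral would be nonnegative by the Brascamp--Lieb inequality. Here the weight oscillates, and we need the sign of an imaginary part.

\subsection{A Path of Integration}

Let $Q$ be the open first quadrant of the complex plane, and let $\theta(s)=-\im\Psi(s)$ be the phase of $e^{-\Psi(s)}$. We look for a path along which $e^{-\Psi(s)}\dd s/s$ is real and positive.

\begin{lem}\label{lem:path}
The equation
\begin{equation}
\dot{s}=s\,e^{-i\theta(s)}\label{eq:ode}
\end{equation}
has a solution $s(t)\in Q$, $t\in\R$, with the following properties.

(i) $0\leq\theta(s(t))\leq\pi/2$ for all $t$.

(ii) $\arg s(t)\leq\beta_{0}$ for all $t$ and some $\beta_{0}<\pi/2$.

(iii) $s(t)\to0$ exponentially as $t\to-\infty$, and $\re s(t)\to\infty$ as $t\to\infty$.
\end{lem}

We denote this path by $\Gamma$. It depends on $(x,\omega)$ but not on $V$.

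\subsection{A Sum of Squares}

Define $A=\int_{0}^{\infty}\rho\,\dd s$ and $B(V)=\int_{0}^{\infty}\rho h\,\dd s$. Provided that $A\neq0$, let
\begin{equation}
\eta=\frac{B(V)}{A},\qquad Z(s)=-\frac{1}{\rho(s)}\int_{0}^{s}\rho(z)[h(z)-\eta]\,\dd z,\qquad\re s>0.\label{eq:Z}
\end{equation}
The function $Z$ depends on $v$ but not on $v_{0}$.

\begin{thm}[Hessian]\label{thm:hess}
We have $\im A>0$, and for every $V=(v_{0},v)$,
\begin{equation}
\pi\,V^{\top}\nabla^{2}G\,V=\cE(v)-\im\frac{B(V)^{2}}{A},\label{eq:split}
\end{equation}
where, with all functions evaluated at $s=s(t)$,
\begin{equation}
\cE(v)=\int_{-\infty}^{\infty}|e^{-\Psi}|\Bigl\{\sum_{k}\im(s^{2}g_{k})\,|\gamma_{k}-Z|^{2}+\sin(2\theta)\,|sZ'|^{2}\Bigr\}\dd t.\label{eq:sos}
\end{equation}
Every term in (\ref{eq:sos}) is nonnegative. Moreover, $\cE(v)>0$ if $v_{k}\neq0$ for some $k$ such that $T_{k}$ is not Cauchy.
\end{thm}

The last term in (\ref{eq:split}) vanishes on a hyperplane, so $\nabla^{2}G$ has at most one negative eigenvalue. Since $G$ is homogeneous of degree zero, this is enough to make the quantile convex. The proof of Theorem \ref{thm:norm} shows that
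\begin{equation}
v^{\top}\nabla^{2}q_{\alpha}(\omega)\,v=\frac{\cE(v-\ell\omega)}{\pi f(x)},\qquad x=q_{\alpha}(\omega),\label{eq:hessq}
\end{equation}
where $f$ is the density of $\sum_{k}\omega_{k}T_{k}$ and $\ell$ is an explicit linear function of $v$.

\section{Implications\label{sec:impl}}

\subsection{Portfolio Choice and Capital Allocation}

\begin{cor}\label{cor:opt}
Let $Y\sim\CT(\mu,\Xi)$ with $\min_{k}\nu_{k}\geq1$, and let $\alpha\in[\frac{1}{2},1)$.

(i) The chance constraint $\{(w,x):\Pr(w^{\top}Y\leq x)\geq\alpha\}$ is a closed convex cone.

(ii) Every local minimizer of $\VaR_{\alpha}$ over a convex set is a global minimizer. Under the conditions of Theorem \ref{thm:main}(ii), there is at most one minimizer over a convex set of portfolios whose weights sum to one.

(iii) If $\VaR_{\alpha}$ is differentiable at $w$, then $\tilde{w}^{\top}\nabla\VaR_{\alpha}(w)\leq\VaR_{\alpha}(\tilde{w})$ for all $\tilde{w}$.
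\end{cor}

Part (iii) says that allocating capital by the gradient never charges a sub-portfolio more than its stand-alone VaR. This is the no-undercut property of \citet{Denault}.

\subsection{Multi-Step Forecasts}

A vector autoregression with multivariate $t$ innovations has an elliptical forecast distribution one step ahead, but generally not two steps ahead. So the next result is of interest even when $K=1$.

\begin{cor}\label{cor:var}
Let $Y_{t}=\delta+\sum_{j=1}^{J}\Phi_{j}Y_{t-j}+\varepsilon_{t}$, where $\varepsilon_{t}\sim\CT(0,\Xi)$ is independent of the past and $\min_{k}\nu_{k}\geq1$. For every horizon $H$ and every $\alpha\in[\frac{1}{2},1)$, the conditional $\alpha$-quantile of $\sum_{j=1}^{H}w_{j}^{\top}Y_{t+j}$, given the information at time $t$, is convex in $(w_{1},\ldots,w_{H})$.
\end{cor}

\subsection{Halfspace Depth}

The halfspace depth of $z\in\R^{m}$ is $\inf_{w\neq0}\Pr(w^{\top}Y\geq w^{\top}z)$. Let $\mathcal{D}_{\alpha}$ be the set of points with depth at least $1-\alpha$. For a general distribution, a hyperplane that cuts off probability $1-\alpha$ need not touch $\mathcal{D}_{\alpha}$. When all of them do, $\mathcal{D}_{\alpha}$ is a floating body in the sense of Dupin, see \citet{NSW}.

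\begin{cor}\label{cor:depth}
Let $Y\sim\CT(\mu,\Xi)$ with $\min_{k}\nu_{k}\geq1$ and $\mathrm{rank}\,\Xi=m$, and let $\alpha\in(\frac{1}{2},1)$. Then
\[
\VaR_{\alpha}(w)=\max_{z\in\mathcal{D}_{\alpha}}w^{\top}z\qquad\text{for all }w\in\R^{m},
\]
so $\mathcal{D}_{\alpha}$ is a Dupin floating body. If at most one $\nu_{k}$ equals one, every boundary point of $\mathcal{D}_{\alpha}$ has a unique supporting hyperplane.
\end{cor}

Thus VaR is the worst loss over a set of scenarios that is the same for all portfolios.

\subsection{Tempered Stable Vectors}

\begin{cor}\label{cor:ts}
Suppose that the random vector $Y\in\R^{m}$ satisfies
\[
-\log\E e^{iw^{\top}Y}=\tfrac{1}{2}w^{\top}\Sigma w+\int\chi_{u}(w^{\top}e)\,\Lambda(\dd u,\dd e),
\]
where $\Sigma$ is positive semidefinite and $\Lambda$ is a measure on $[0,\infty)\times\mathbb{S}^{m-1}$ with $\int(1+u)^{-1}\dd\Lambda<\infty$. Then (\ref{eq:subadd}) holds for every $\alpha\in[\frac{1}{2},1)$.
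\end{cor}

This covers the symmetric tempered stable vectors of \citet{Rosinski} with index in $[1,2)$, with any dependence structure. The hypothesis is preserved when $(\Sigma,\Lambda)$ is multiplied by a positive constant, so the conclusion holds at every horizon of the associated L\'evy process.

\section{Summary\label{sec:summary}}

We have shown that Value-at-Risk is subadditive for convolution-$t$ distributions at every level $\alpha\geq1/2$ when all degrees of freedom are at least one, and that both thresholds are exact. In this family, minimizing VaR is a convex problem and gradient allocations have the no-undercut property, just as in the elliptical family. The proof rests on an identity that expresses the curvature of the quantile as a sum of squares along a complex path.

The argument uses symmetry and complete monotonicity to sign the coefficients $\im(s^{2}g_{k})$. It does not cover skewed clusters, such as those of \citet{CHT}. Nor does it cover the normal inverse Gaussian distribution, whose L\'evy density is $k(|z|)/z^{2}$ with $k$ decreasing but not completely monotone. We do not know whether a decreasing $k$ suffices.

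\begin{thebibliography}{99}\small
\bibitem[Artzner et~al.(1999)]{ADEH} Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. \emph{Mathematical Finance}, 9:203--228.
\bibitem[Bobkov(2010)]{Bobkov} Bobkov, S.~G. (2010). Convex bodies and norms associated to convex measures. \emph{Probability Theory and Related Fields}, 147:303--332.
\bibitem[Borell(1975)]{Borell} Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6:111--136.
\bibitem[Brascamp and Lieb(1976)]{BL} Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389.
\bibitem[Chen, Cheung, Ling, Tang, and Yam(2026)]{CCLTY} Chen, Y., Cheung, K.~C., Ling, H.~K., Tang, Q., and Yam, S.~C.~P. (2026). Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.
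\bibitem[Chen, Embrechts, and Wang(2025)]{CEW} Chen, Y., Embrechts, P., and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. \emph{Operations Research}, 73:1336--1344.
\bibitem[Chen, Hansen, and Tong(2026)]{CHT} Chen, X., Hansen, P.~R., and Tong, C. (2026). Convolution skew-$t$ distributions. arXiv:2610.41171.
\bibitem[Chen, Lin, and Wang(2026)]{CLW} Chen, Y., Lin, L., and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.
\bibitem[Dan\'ielsson et~al.(2013)]{Danielsson} Dan\'ielsson, J., Jorgensen, B.~N., Samorodnitsky, G., Sarma, M., and de~Vries, C.~G. (2013). Fat tails, VaR and subadditivity. \emph{Journal of Econometrics}, 172:283--291.
\bibitem[Denault(2001)]{Denault} Denault, M. (2001). Coherent allocation of risk capital. \emph{Journal of Risk}, 4:1--34.
\bibitem[Embrechts et~al.(2002)]{EMS} Embrechts, P., McNeil, A., and Straumann, D. (2002). Correlation and dependence in risk management: Properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, pages 176--223. Cambridge University Press.
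\bibitem[Gouri\'eroux et~al.(2000)]{GLS} Gouri\'eroux, C., Laurent, J.-P., and Scaillet, O. (2000). Sensitivity analysis of Values at Risk. \emph{Journal of Empirical Finance}, 7:225--245.
\bibitem[Grosswald(1976)]{Grosswald} Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 36:103--109.
\bibitem[Hansen and Tong(2024)]{HT} Hansen, P.~R. and Tong, C. (2024). Convolution-$t$ distributions. arXiv:2404.00864.
\bibitem[Helffer and Sj\"ostrand(1994)]{HS} Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{Journal of Statistical Physics}, 74:349--409.
\bibitem[Ibragimov(2009)]{Ibragimov} Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. \emph{Quantitative Finance}, 9:565--580.
\bibitem[Ismail(1977)]{Ismail} Ismail, M.~E.~H. (1977). Bessel functions and the infinite divisibility of the Student $t$-distribution. \emph{Annals of Probability}, 5:582--585.
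\bibitem[Kwa\'snicki(2019)]{Kwasnicki} Kwa\'snicki, M. (2019). Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electronic Journal of Probability}, 24, paper 40.
\bibitem[Lagoa et~al.(2005)]{LLS} Lagoa, C.~M., Li, X., and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. \emph{SIAM Journal on Optimization}, 15:938--951.
\bibitem[Liu and Mao(2026)]{LM} Liu, P. and Mao, T. (2026). Risk diversification for infinitely divisible distributions. arXiv:2609.25452.
\bibitem[Meyer and Reisner(1991)]{MR} Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geometriae Dedicata}, 37:327--337.
\bibitem[Nagy et~al.(2019)]{NSW} Nagy, S., Sch\"utt, C., and Werner, E.~M. (2019). Halfspace depth and floating body. \emph{Statistics Surveys}, 13:52--118.
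\bibitem[Proschan(1965)]{Proschan} Proschan, F. (1965). Peakedness of distributions of convex combinations. \emph{Annals of Mathematical Statistics}, 36:1703--1706.
\bibitem[Rosi\'nski(2007)]{Rosinski} Rosi\'nski, J. (2007). Tempering stable processes. \emph{Stochastic Processes and their Applications}, 117:677--707.
\bibitem[Watson(1944)]{Watson} Watson, G.~N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press.
\bibitem[Zolotarev(1986)]{Zolotarev} Zolotarev, V.~M. (1986). \emph{One-Dimensional Stable Distributions}. American Mathematical Society.
\end{thebibliography}

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}\renewcommand{\thelem}{A.\arabic{lem}}

\section{Appendix of Proofs}

We prove the results of Section \ref{sec:hessian} first and then deduce the others. Throughout, we write $s=a+ib=re^{i\beta}$.

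With the principal branch of the arctangent, (\ref{eq:class}) defines an analytic function on $\re s>0$. There we have $\psi(s)=\int_{0}^{1}s\psi'(\xi s)\dd\xi$ and
\begin{equation}
\psi''(s)=\sigma^{2}+\int\frac{u}{u^{2}+s^{2}}\,\tau(\dd u),\qquad\psi'(s)=c+\int_{0}^{1}s\psi''(\xi s)\,\dd\xi.\label{eq:psi2}
\end{equation}

\begin{lem}\label{lem:props}
Let $\psi$ be the exponent of a nondegenerate member of $\cC$.

(i) For each $\beta_{0}<\pi/2$ there is a $C$ such that $|\psi'(s)|+|s\psi''(s)|\leq C(1+|s|)$ whenever $|\arg s|\leq\beta_{0}$.

(ii) For $s\in Q$,
\[
\re\psi'(s)\geq\psi'(a)>0,\qquad\im\psi(s)\geq b\psi'(a),\qquad\im\psi(s)\geq a\im\psi'(s).
\]

(iii) If the variable is not Cauchy, then $\im[s^{2}\psi''(s)]>0$ and $\im[s\psi'(s)-\psi(s)]>0$ for $s\in Q$.
\end{lem}

\pf{Lemma \ref{lem:props}} (i) We have $|u^{2}+s^{2}|\geq\re[e^{-i\beta}(u^{2}+s^{2})]=(u^{2}+r^{2})\cos\beta$. By (\ref{eq:psi2}), $|\psi''(s)|\leq\psi''(r)/\cos\beta_{0}$ and $|\psi'(s)|\leq\psi'(r)/\cos\beta_{0}$. On the real axis $\psi'$ is positive, nondecreasing and concave, so $r\psi''(r)\leq\psi'(r)\leq\psi'(1)(1+r)$.

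(ii) By (\ref{eq:psi2}), $\im\psi''\leq0$ on $Q$. Hence $\partial_{b}\re\psi'=-\im\psi''\geq0$, which gives the first inequality. The second follows from $\partial_{b}\im\psi=\re\psi'$. Next, $\partial_{a}\im\psi'=\im\psi''\leq0$. For $0<\epsilon<a$ we therefore have
\[
\im\psi(a+ib)=\im\psi(\epsilon+ib)+\int_{\epsilon}^{a}\im\psi'(\xi+ib)\,\dd\xi\geq(a-\epsilon)\im\psi'(a+ib).
\]
Letting $\epsilon\to0$ gives the third.

(iii) From (\ref{eq:psi2}),
\[
\im[s^{2}\psi''(s)]=2ab\Bigl[\sigma^{2}+\int\frac{u^{3}}{|u^{2}+s^{2}|^{2}}\,\tau(\dd u)\Bigr]>0.
\]
The second claim follows from $s\psi'(s)-\psi(s)=\int_{0}^{1}(\xi s)^{2}\psi''(\xi s)\,\dd\xi/\xi$.
\epf

In the setting of Section \ref{sec:hessian}, $\psi$ is the exponent of $\sum_{k}\omega_{k}T_{k}$, which belongs to $\cC$ and is not Cauchy. On the real axis, $\psi(s)\geq\psi'(1)(s-1)$ by convexity. Together with Lemma \ref{lem:props}(i), this allows us to differentiate (\ref{eq:GP}) twice under the integral sign. So $G$ is twice continuously differentiable on $(0,\infty)^{K+1}$. The first two derivatives of $\Psi(s)$ in the direction $V$ are $sh(s)$ and $s^{2}\sum_{k}\gamma_{k}^{2}g_{k}(s)$, and (\ref{eq:derivs}) follows.

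\pf{Lemma \ref{lem:path}} We have $\theta=xa-\im\psi$. Lemma \ref{lem:props}(ii) gives, on $Q$,
\begin{equation}
\theta\leq xa,\qquad\partial_{b}\theta=-\re\psi'\leq-\psi'(a)<0,\qquad\partial_{a}\theta=x-\im\psi'\geq\theta/a.\label{eq:theta}
\end{equation}
Let $D=\{s\in Q:0\leq\theta(s)\leq\pi/2\}$. Along a solution of (\ref{eq:ode}),
\[
\dot{r}=r\cos\theta,\qquad\dot{\beta}=-\sin\theta,\qquad\dot{a}=a\cos\theta+b\sin\theta.
\]
So in $D$, $r$ is nondecreasing, $\beta$ is nonincreasing, and $\dot{a}\geq\min(a,b)>0$.

\emph{Step 1: The flow points out of $D$ on both of its edges.} Where $\theta=0$, we have $\dot{s}=s$ and $xa=\im\psi$. Hence
\[
\dot{\theta}=xa-\im[s\psi']=-\im[s\psi'-\psi]<0
\]
by Lemma \ref{lem:props}(iii). Where $\theta=\pi/2$, we have $\dot{s}=b-ia$, and (\ref{eq:theta}) gives $\dot{\theta}=b\,\partial_{a}\theta-a\,\partial_{b}\theta>0$. Consequently, a solution that starts in $D$ and is run backward in time stays in $D$ for as long as it stays in $Q$.

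\emph{Step 2: Backward solutions tend to zero within a sector.} Let $s(0)\in D$, and consider $t\leq0$. Since $\beta(t)\geq\beta(0)$, we have $\dot{a}\geq\kappa a$ with $\kappa=\min\{1,\tan\beta(0)\}>0$. Thus
\[
a(t)\leq a(0)e^{\kappa t},\qquad r(0)e^{t}\leq r(t)\leq r(0).
\]
Put $\delta=\pi/2-\beta$. Then $\dot{\delta}=\sin\theta\leq xa\leq xr\delta$, so that
\begin{equation}
\delta(t)\geq\delta(0)\exp\Bigl(-x\int_{t}^{0}r(t')\,\dd t'\Bigr).\label{eq:gronwall}
\end{equation}
These bounds keep the solution in a compact subset of $Q$ on bounded time intervals, so it exists for all $t\leq0$. As $t\to-\infty$, we have $0\leq\theta\leq xa\to0$, and hence $\dot{r}/r\to1$. So $r$ tends to zero exponentially, and (\ref{eq:gronwall}) shows that $\inf_{t\leq0}\delta(t)>0$.

\emph{Step 3: Some solution stays in $D$ forever.} Fix $a_{0}>\pi/(2x)$. For $a\geq a_{0}$, the map $b\mapsto\theta(a+ib)$ decreases strictly from $xa>\pi/2$ to $-\infty$. So $D_{a}=\{s\in D:\re s=a\}$ is a nonempty compact segment. By Step 2 and $\dot{a}>0$, the backward solution from a point of $D_{a}$ meets $D_{a_{0}}$ exactly once, and it does so transversally. This defines a continuous map from $D_{a}$ to $D_{a_{0}}$. The images are nonempty and compact, and they decrease as $a$ increases. Choose $s(0)$ in their intersection.

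The forward solution from $s(0)$ reaches every $D_{a}$, $a\geq a_{0}$, without leaving $D$. Since $|\dot{s}|=|s|$, the time it takes to reach $D_{a}$ tends to infinity with $a$. The solution is therefore defined for all $t\in\R$, it stays in $D$, and $\re s(t)\to\infty$. Property (ii) follows from Step 2, because $\beta$ is nonincreasing.
\epf

Integrals over $\Gamma$ are understood as limits of integrals over $t\in[-t_{0},t_{0}]$ as $t_{0}\to\infty$.

\begin{lem}\label{lem:deform}
For $s\in\Gamma$ with $a\geq1$,
\begin{equation}
|e^{-\Psi(s)}|\leq e^{-\psi'(1)(a-1)}.\label{eq:decay}
\end{equation}
Let $F$ be analytic on $\re s>0$, with $|F(s)|\leq C(1+|s|)^{d}$ for $0\leq\arg s\leq\beta_{0}$. Then there is a $C'$ such that, for $s\in\Gamma$ with $a\geq1$,
\begin{equation}
\Bigl|\int_{0}^{\infty}Fe^{-\Psi}\dd z-\int_{0}^{s}Fe^{-\Psi}\dd z\Bigr|\leq C'|s|^{d}|e^{-\Psi(s)}|.\label{eq:tailint}
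\end{equation}
In particular, $\int_{\Gamma}Fe^{-\Psi}\dd s=\int_{0}^{\infty}Fe^{-\Psi}\dd s$.
\end{lem}

\pf{Lemma \ref{lem:deform}} Since $\theta$ is decreasing in $b$, it is nonnegative on the vertical segment from $a$ to $s$. On this segment, $\partial_{b}\re\Psi=\partial_{a}\theta\geq0$ by (\ref{eq:theta}). So $\re\Psi(s)\geq\psi(a)\geq\psi'(1)(a-1)$, which is (\ref{eq:decay}).

The function $Fe^{-\Psi}$ is bounded near zero in the sector, so its integral from $0$ to $s$ within the sector does not depend on the path. For $a\geq1$ and $b\geq0$, we have $\partial_{a}\re\Psi=\re\psi'\geq\psi'(1)$. Hence the integrals over the vertical segments from $N$ to $N+ib$ vanish as $N\to\infty$, for fixed $b$. By Cauchy's theorem, the difference in (\ref{eq:tailint}) is the integral over the horizontal ray $s+[0,\infty)$. Its modulus is at most
\[
C|e^{-\Psi(s)}|\int_{0}^{\infty}(1+|s|+\xi)^{d}e^{-\psi'(1)\xi}\,\dd\xi,
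\]
which proves (\ref{eq:tailint}). The last claim follows from (\ref{eq:decay}) and $|s|\leq a/\cos\beta_{0}$.
\epf

\pf{Theorem \ref{thm:hess}} Along $\Gamma$ we have $e^{-\Psi}=|e^{-\Psi}|e^{i\theta}$. So (\ref{eq:ode}) gives the two identities
\begin{equation}
\rho\,\dot{s}=|e^{-\Psi}|\,s^{2},\qquad\rho\,\overline{\dot{s}}=|e^{-\Psi}|\,|s|^{2}e^{2i\theta}.\label{eq:phases}
\end{equation}
By Lemma \ref{lem:deform} and the first of these, $\im A=\int_{-\infty}^{\infty}2ab\,|e^{-\Psi}|\,\dd t>0$. Thus $\eta$ and $Z$ are well defined.

Since $\int_{0}^{\infty}\rho h^{2}\dd s=\int_{0}^{\infty}\rho(h-\eta)^{2}\dd s+B(V)^{2}/A$, it follows from (\ref{eq:derivs}) that
\[
\pi\,V^{\top}\nabla^{2}G\,V=\im M-\im\frac{B(V)^{2}}{A},\qquad M=\int_{\Gamma}\rho\Bigl[\sum_{k}\gamma_{k}^{2}g_{k}-(h-\eta)^{2}\Bigr]\dd s.
\]
Here we moved the integral to $\Gamma$ by Lemmas \ref{lem:props}(i) and \ref{lem:deform}. We must show that $\im M=\cE(v)$.

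\emph{Differential equations for $Z$.} By (\ref{eq:Z}), $(\rho Z)'=-\rho(h-\eta)$. Since $\rho'/\rho=1/s-\Psi'$, this reads
\begin{equation}
Z'+(1/s-\Psi')Z=-(h-\eta).\label{eq:first}
\end{equation}
We differentiate once more and use $\Psi''=\sum_{k}g_{k}$ and $h'=\sum_{k}\gamma_{k}g_{k}$. This gives
\begin{equation}
(\rho Z')'=\rho\Bigl[\frac{Z}{s^{2}}-\sum_{k}g_{k}(\gamma_{k}-Z)\Bigr].\label{eq:second}
\end{equation}

\emph{Boundary terms.} Near zero in the sector, $h$ and $\Psi'$ are bounded. So $Z=O(|s|)$ by (\ref{eq:Z}), and $Z'=O(1)$ by (\ref{eq:first}). At the other end of $\Gamma$, we apply (\ref{eq:tailint}) to $F=s(h-\eta)$, for which $\int_{0}^{\infty}Fe^{-\Psi}\dd s=0$. It shows that $Z$ grows at most polynomially along $\Gamma$, and by (\ref{eq:first}) so does $Z'$. In view of (\ref{eq:decay}), both $\rho Z(h-\eta)$ and $\rho Z'\overline{Z}$ tend to zero at both ends of $\Gamma$.

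\emph{Two integrations by parts.} First,
\[
\int_{\Gamma}\rho(h-\eta)^{2}\dd s=-\int_{\Gamma}(\rho Z)'(h-\eta)\,\dd s=\int_{\Gamma}\rho Z\sum_{k}\gamma_{k}g_{k}\,\dd s,
\]
so that
\begin{equation}
M=\int_{-\infty}^{\infty}\rho\,\dot{s}\sum_{k}g_{k}\gamma_{k}(\gamma_{k}-Z)\,\dd t.\label{eq:M1}
\end{equation}
Second, the derivative of $\rho Z'\overline{Z}$ with respect to $t$ integrates to zero. By (\ref{eq:second}), this means that
\begin{equation}
0=\int_{-\infty}^{\infty}\Bigl\{\rho\,\dot{s}\Bigl[\frac{|Z|^{2}}{s^{2}}-\sum_{k}g_{k}\overline{Z}(\gamma_{k}-Z)\Bigr]+\rho\,\overline{\dot{s}}\,|Z'|^{2}\Bigr\}\dd t.\label{eq:M2}
\end{equation}
We add (\ref{eq:M1}) and (\ref{eq:M2}). The $\gamma_{k}$ are real, so $(\gamma_{k}-\overline{Z})(\gamma_{k}-Z)=|\gamma_{k}-Z|^{2}$. With (\ref{eq:phases}), we arrive at
\[
M=\int_{-\infty}^{\infty}|e^{-\Psi}|\Bigl\{\sum_{k}s^{2}g_{k}\,|\gamma_{k}-Z|^{2}+|Z|^{2}+e^{2i\theta}|sZ'|^{2}\Bigr\}\dd t.
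\]
The middle term is real, so $\im M=\cE(v)$.

\emph{Signs.} By Lemma \ref{lem:path}(i), $\sin(2\theta)\geq0$ on $\Gamma$. If $T_{k}$ is Cauchy, then $g_{k}=0$. Otherwise $\im(s^{2}g_{k})>0$ on $\Gamma$ by Lemma \ref{lem:props}(iii). In the latter case, $\cE(v)=0$ forces $Z=\gamma_{k}$ on $\Gamma$. Since $Z\to0$ at the origin, it then forces $v_{k}=0$.
\epf

The density $f$ of $\sum_{k}\omega_{k}T_{k}$ satisfies $f'(x)=-\im A/\pi<0$ for $x>0$. Taking $K=1$, and treating the Cauchy case directly, we see that every nondegenerate member of $\cC$ has a bounded, even density that is strictly decreasing on $[0,\infty)$. In particular, this density is positive and all quantiles are unique.

\begin{lem}\label{lem:spread}
Let $R$ have an even density $f$ that is strictly decreasing on $[0,\infty)$, and let $T$ be symmetric and independent of $R$. For $x>0$ and $\epsilon\geq0$,
\[
\Pr(R+\epsilon T>x)=\Pr(R>x)+\tfrac{1}{2}\E\Delta(\epsilon|T|),\qquad\Delta(z)=\int_{0}^{z}[f(x-\xi)-f(x+\xi)]\,\dd\xi,
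\]
and $\Delta$ is strictly increasing on $[0,\infty)$.
\end{lem}

\pf{Lemma \ref{lem:spread}} Condition on $|T|$ and average over the sign of $T$. The integrand of $\Delta$ is positive because $|x-\xi|<x+\xi$ for $\xi>0$.
\epf

\pf{Theorem \ref{thm:norm}} If all $T_{k}$ are Cauchy, then $q_{\alpha}(\omega)=\sum_{k}|\omega_{k}|q_{\alpha}(e_{k})$, where $e_{k}$ is the $k$-th unit vector, and all claims are immediate. Assume from now on that they are not all Cauchy.

\emph{Convexity on the open orthant.} Let $\omega\in(0,\infty)^{K}$ and $x=q_{\alpha}(\omega)>0$. We have $G(q_{\alpha}(\omega),\omega)=1-\alpha$ and $\partial_{x}G=-f(x)<0$. By the implicit function theorem, $q_{\alpha}$ is twice continuously differentiable. For $v\in\R^{K}$, put $V=(v^{\top}\nabla q_{\alpha}(\omega),v)$. Differentiating the identity twice gives
\begin{equation}
V^{\top}\nabla G=0,\qquad f(x)\,v^{\top}\nabla^{2}q_{\alpha}(\omega)\,v=V^{\top}\nabla^{2}G\,V.\label{eq:implicit}
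\end{equation}
Let $p=(x,\omega)$. Since $G$ is homogeneous of degree zero, $p^{\top}\nabla G=0$ and $\nabla^{2}G\,p=-\nabla G$. Therefore
\begin{equation}
p^{\top}\nabla^{2}G\,p=0,\qquad V^{\top}\nabla^{2}G\,p=0.\label{eq:null}
\end{equation}

Fix a square root of $A$, and define the real linear form $L(W)=\im[B(W)/\sqrt{A}]$ on $\R^{K+1}$. If $L(W)=0$, then $B(W)^{2}/A$ is real, and the last term in (\ref{eq:split}) vanishes. We must have $L(p)\neq0$, since otherwise (\ref{eq:split}) and (\ref{eq:null}) would give $\cE(\omega)=0$, contrary to Theorem \ref{thm:hess}. Set $\ell=L(V)/L(p)$ and $W=V-\ell p$, so that $L(W)=0$. By (\ref{eq:null}) and (\ref{eq:split}),
\[
\pi\,V^{\top}\nabla^{2}G\,V=\pi\,W^{\top}\nabla^{2}G\,W=\cE(v-\ell\omega)\geq0.
\]
With (\ref{eq:implicit}), this proves (\ref{eq:hessq}) and the convexity of $q_{\alpha}$ on $(0,\infty)^{K}$.

\emph{Strictness.} Suppose that at most one $T_{k}$ is Cauchy and that $\cE(v-\ell\omega)=0$. By Theorem \ref{thm:hess}, $v-\ell\omega$ vanishes in all non-Cauchy coordinates. If there is no Cauchy coordinate, then $v\in\R\omega$.

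Otherwise, let $j$ be the Cauchy coordinate, with $\psi_{j}'=c_{j}>0$. The function $h$ that belongs to $W$ is then a complex constant, $h_{0}$, with real part $c_{j}(v_{j}-\ell\omega_{j})$. Let $A_{0}=\int_{0}^{\infty}e^{-\Psi}\dd s$. The condition $L(W)=0$ says that $h_{0}\sqrt{A}$ is real. By (\ref{eq:derivs}), the condition $W^{\top}\nabla G=0$ says that $h_{0}A_{0}$ is real. If $h_{0}\neq0$, then $A_{0}/\sqrt{A}$ is real. But the function $h$ that belongs to $p$ is $\Psi'$, and an integration by parts gives $B(p)=A_{0}$. This contradicts $L(p)\neq0$. Hence $h_{0}=0$, and again $v=\ell\omega$.

\emph{Extension to $\R^{K}$.} The law of $\sum_{k}\omega_{k}T_{k}$ is weakly continuous in $\omega$ and has unique quantiles. So $q_{\alpha}$ is continuous, and hence convex and subadditive on $[0,\infty)^{K}$. By symmetry, it depends only on $|\omega|=(|\omega_{1}|,\ldots,|\omega_{K}|)$. It is strictly increasing in $|\omega_{k}|$. This follows from Lemma \ref{lem:spread} with $R=\sum_{l\neq k}\omega_{l}T_{l}$, and from homogeneity if $R=0$. Thus $q_{\alpha}(\omega)>0$ for $\omega\neq0$, and
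\[
q_{\alpha}(\omega+\tilde{\omega})\leq q_{\alpha}(|\omega|+|\tilde{\omega}|)\leq q_{\alpha}(\omega)+q_{\alpha}(\tilde{\omega}).
\]
So $q_{\alpha}$ is a norm.
\epf

\pf{Proposition \ref{prop:student}} The cases $\nu=1$ and $\nu=\infty$ are the Cauchy and Gaussian laws. Let $1<\nu<\infty$ and $\lambda=\nu/2$, and let $J_{\lambda}$, $Y_{\lambda}$ and $K_{\lambda}$ denote the usual Bessel functions. For $s>0$, the characteristic function of $t_{\nu}$ is proportional to $z^{\lambda}K_{\lambda}(z)$ at $z=\sqrt{\nu}s$, see e.g. \citet{HT}. Since $(z^{\lambda}K_{\lambda})'=-z^{\lambda}K_{\lambda-1}$, we have
\[
\psi'(s)=\sqrt{\nu}\,K_{\lambda-1}(\sqrt{\nu}s)/K_{\lambda}(\sqrt{\nu}s).
\]

We use two classical facts. The first, due to \citet{Grosswald} and \citet{Ismail}, is that for $z>0$,
\[
\frac{K_{\lambda-1}(z)}{K_{\lambda}(z)}=\frac{2}{\pi}\int_{0}^{\infty}\frac{z}{z^{2}+u^{2}}\,R_{\lambda}(u)\,\dd u,\qquad R_{\lambda}(u)=\frac{2}{\pi u[J_{\lambda}^{2}(u)+Y_{\lambda}^{2}(u)]}.
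\]
The second is that $u[J_{\lambda}^{2}(u)+Y_{\lambda}^{2}(u)]$ is decreasing on $(0,\infty)$ when $\lambda>1/2$, see \citet[Section 13.74]{Watson}. This function tends to $2/\pi$ at infinity, and it is of order $u^{1-2\lambda}$ at zero. Hence $R_{\lambda}$ is a distribution function on $(0,\infty)$. Because $\int_{u}^{\infty}z(z^{2}+\xi^{2})^{-1}\dd\xi=\arctan(z/u)$, Fubini's theorem gives
\[
\frac{K_{\lambda-1}(z)}{K_{\lambda}(z)}=\frac{2}{\pi}\int_{0}^{\infty}\arctan(z/u)\,\dd R_{\lambda}(u).
\]
So (\ref{eq:class}) holds with $c=\sigma=0$ and the finite measure $\tau((0,u])=(2\sqrt{\nu}/\pi)R_{\lambda}(\sqrt{\nu}u)$.
\epf

\pf{Theorem \ref{thm:main}} For $\alpha=1/2$, VaR equals $w^{\top}\mu$ and is additive. Let $\alpha>1/2$. By (\ref{eq:reduce}), we may take $\mu=0$.

(i) Write $\omega=\omega(w)$ and $\tilde{\omega}=\omega(\tilde{w})$. The triangle inequality gives $\omega_{k}(w+\tilde{w})\leq\omega_{k}+\tilde{\omega}_{k}$. By Proposition \ref{prop:student} and Theorem \ref{thm:norm},
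\begin{equation}
q_{\alpha}(\omega(w+\tilde{w}))\leq q_{\alpha}(\omega+\tilde{\omega})\leq q_{\alpha}(\omega)+q_{\alpha}(\tilde{\omega}).\label{eq:chain}
\end{equation}

(ii) Let $w$ and $\tilde{w}$ be nonzero, so that $\omega$ and $\tilde{\omega}$ are nonzero, and suppose that (\ref{eq:chain}) holds with equality throughout. Then the norm $q_{\alpha}$ is affine on the segment from $\omega$ to $\tilde{\omega}$. Apply Theorem \ref{thm:norm} to the variables with $\omega_{k}+\tilde{\omega}_{k}>0$, at the midpoint of this segment. It shows that $\omega-\tilde{\omega}$ is proportional to $\omega+\tilde{\omega}$. Hence $\tilde{\omega}=\lambda\omega$ for some $\lambda>0$.

By strict monotonicity, equality in the first step of (\ref{eq:chain}) requires $\|\Xi_{k}^{\top}(w+\tilde{w})\|=\|\Xi_{k}^{\top}w\|+\|\Xi_{k}^{\top}\tilde{w}\|$ for every $k$. Together with $\tilde{\omega}=\lambda\omega$, this gives $\Xi_{k}^{\top}\tilde{w}=\lambda\Xi_{k}^{\top}w$ for every $k$. Since $\Xi$ has rank $m$, we conclude that $\tilde{w}=\lambda w$.

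(iii) Let $\nu_{j}<1$ and $l\neq j$. Since $\Xi$ is invertible, we can choose $w$ and $\tilde{w}$ such that $w^{\top}Y$ is a coordinate of $X_{l}$ and $\tilde{w}^{\top}Y$ is a coordinate of $X_{j}$. Call these variables $R$ and $T$. Let $f$ be the density of $R$, and let $x=\VaR_{\alpha}(w)>0$. By Lemma \ref{lem:spread}, there is a $c>0$ such that, for $0<\epsilon\leq1$,
\[
\Pr(R+\epsilon T>x)\geq1-\alpha+\tfrac{1}{2}\Delta(1)\Pr(|T|>1/\epsilon)\geq1-\alpha+c\,\epsilon^{\nu_{j}}.
\]
The density of $R+\epsilon T$ is at most $f(0)$, so $\VaR_{\alpha}(w+\epsilon\tilde{w})\geq x+c\,\epsilon^{\nu_{j}}/f(0)$. For small $\epsilon$, this exceeds $x+\epsilon\VaR_{\alpha}(\tilde{w})=\VaR_{\alpha}(w)+\VaR_{\alpha}(\epsilon\tilde{w})$.
\epf

\pf{Proposition \ref{prop:concave}} For $\lambda=\nu/2<1/2$, the function $z^{\lambda}K_{\lambda}(z)$ is a positive multiple of $\int_{1}^{\infty}e^{-zu}(u^{2}-1)^{-\lambda-1/2}\dd u$, see \citet[Section 6.15]{Watson}. So for $\nu\leq1$, a $t_{\nu}$-variable is a Cauchy variable times an independent positive scale. With such scales $S_{1},\ldots,S_{K}$,
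\[
G(x,\omega)=\frac{1}{\pi}\,\E\arctan\Bigl(\sum_{k}\omega_{k}S_{k}/x\Bigr),\qquad x>0,\quad\omega\in[0,\infty)^{K}.
\]
This is concave in $\omega$. Hence the sets $\{\omega:q_{\alpha}(\omega)\geq x\}=\{\omega:G(x,\omega)\geq1-\alpha\}$ are convex. A positively homogeneous, quasi-concave function that is positive away from the origin is concave.
\epf

\pf{Corollaries \ref{cor:opt}, \ref{cor:var} and \ref{cor:depth}} By Theorem \ref{thm:main}, $\VaR_{\alpha}$ is finite, convex and positively homogeneous. The set in Corollary \ref{cor:opt}(i) is its epigraph. Part (ii) follows from convexity and Theorem \ref{thm:main}(ii), because two distinct portfolios whose weights sum to one are not proportional. Part (iii) follows by letting $\epsilon\downarrow0$ in $\VaR_{\alpha}(w+\epsilon\tilde{w})-\VaR_{\alpha}(w)\leq\epsilon\VaR_{\alpha}(\tilde{w})$.

Given the information at time $t$, the stacked vector $(Y_{t+1},\ldots,Y_{t+H})$ is an affine function of $\varepsilon_{t+1},\ldots,\varepsilon_{t+H}$. It is therefore convolution-$t$ with $HK$ clusters and the same degrees of freedom, which proves Corollary \ref{cor:var}.

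In Corollary \ref{cor:depth}, $w^{\top}Y$ has a positive density for each $w\neq0$. Hence
\[
\mathcal{D}_{\alpha}=\{z:w^{\top}z\leq\VaR_{\alpha}(w)\text{ for all }w\}.
\]
A finite sublinear function is the support function of the set that it defines in this way. If $w$ and $\tilde{w}$ are outer normals at the same point $z\in\mathcal{D}_{\alpha}$, then
\[
\VaR_{\alpha}(w+\tilde{w})\geq(w+\tilde{w})^{\top}z=\VaR_{\alpha}(w)+\VaR_{\alpha}(\tilde{w}).
\]
When at most one $\nu_{k}$ equals one, Theorem \ref{thm:main}(ii) shows that $w$ and $\tilde{w}$ are positively proportional.
\epf

\pf{Corollary \ref{cor:ts}} The case $\alpha=1/2$ follows from symmetry, so let $\alpha>1/2$. If $\Lambda$ has finite support, then $Y$ is distributed as a linear transformation of finitely many independent members of $\cC$, and Theorem \ref{thm:norm} applies.

In general, approximate the finite measure $(1+u)^{-1}\Lambda$ weakly by finitely supported measures. By (\ref{eq:chi}), $\chi_{u}(s)\leq\min\{\pi|s|/2,\,s^{2}/(2u)\}$. So $(1+u)\chi_{u}(w^{\top}e)$ is bounded and continuous in $(u,e)$ for each $w$, and the approximating vectors converge to $Y$ in distribution. Each $w^{\top}Y$ belongs to $\cC$ and thus has unique quantiles. The quantiles therefore converge, and (\ref{eq:subadd}) passes to the limit.
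\epf

\end{document}
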